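# A Short Proof of Rockafellar's Duality Theorem for Convex Problems of Bolza

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the problem of minimizing

$$\Phi(x)=l(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt \tag{1.1}$$

over absolutely continuous arcs $x:[0,T]\to R^n$. The functions $l$ and $L(t,\cdot,\cdot)$ are convex and lower semicontinuous. They may take the value $+\infty$, so constraints are included. In [9], Rockafellar paired this problem with that of minimizing

$$\Psi(p)=m(p(0),p(T))+\int_0^T M(t,p(t),\dot p(t))\,dt, \tag{1.2}$$

where

$$m(d_0,d_T)=\sup_{c_0,c_T}\{c_0\cdot d_0-c_T\cdot d_T-l(c_0,c_T)\}, \tag{1.3}$$

$$M(t,p,s)=\sup_{x,v}\{x\cdot s+v\cdot p-L(t,x,v)\}. \tag{1.4}$$

His main duality theorem [9, Theorem 4] assumes conditions (A)–(D) of Section 2 below, and that at least one of the two problems has a feasible arc. It asserts that the infimum in each problem is the negative of the lower limit of the infima in small perturbations of the other. We give a short, complete proof under the same hypotheses, for all the exponents and topologies allowed in [9]. The accompanying Theorems 3, 3′ and 5 of [9] are proved as well.

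The proof in [9] quotes its hardest step from [8, Theorem 2]: the integrals of $L$ and $M$ are conjugate to each other. One conjugacy formula is obtained from the other by exchanging $L$ and $M$, and this exchange is costly. It requires that $M$, like $L$, be *normal*, so a dense family of measurable functions has to be constructed in the domain of $M$ [8, Lemma 5]. That construction uses the measurable dependence of Moreau's proximal points on $t$. Current treatments use instead the normality of conjugates and the interchange rule in [11, Theorems 14.50 and 14.60], which rest on the theory of measurable multifunctions; see [6, Section 2] and [7, Theorem 5].

Our proof never makes this exchange, and the normality of $M$ is neither proved nor used. Three short steps replace that theory.

- Both $L$ and $M$ are expressed by countable formulas in the functions supplied by hypothesis (B). This settles measurability.
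- Taking, at each $t$, the best of the first $k$ of these functions gives one conjugacy formula by monotone convergence.
- The reverse formula follows from the first by Fatou's lemma and separation. For this we subtract a linear term and use the $L^1$ norm in every function variable, whatever the exponents.

No selection theorem, proximal mapping, multifunction or essential infimum occurs. We take for granted only the Hahn–Banach theorem and the elements of Lebesgue integration and weak topologies, including the duals of the spaces $L^r$, $r<\infty$.

The simplification lies in this route, and the individual devices have precedents. The perturbations, the integration by parts, the use of biconjugates and the argument of Section 6 are Rockafellar's [9]; see also [10]. The countable formula for $M$ goes back to [8]. Subtracting a minorant before applying Fatou's lemma occurs in [9, Proposition 1], with a different norm and for a different purpose. Piecing together finitely many functions in order to interchange an infimum and an integral appears in Hiai–Umegaki [4], and its order-theoretic basis is studied by Giner [3] and Chancelier–De Lara–Tran [2]. The closest precedent for our Proposition 1 is Bùi–Combettes [1, Theorem 1.2], which also starts from a countable family and ends with monotone convergence. Their setting is far more general, and their argument passes through essential infima. Lemma 2 is the classical Fenchel–Moreau theorem [5], whose usual proof we include.

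The remaining sections are:

2. Assumptions and notation
3. Measurability
4. Conjugate functionals
5. Duality of the optimal values
6. Extremal arcs.

## 2. Assumptions and Notation

Fix $T>0$. Measurability always means Lebesgue measurability. For $1\le r\le\infty$, let $L^r_n$ be the Lebesgue space of functions from $[0,T]$ to $R^n$, and let $A^r$ be the space of absolutely continuous arcs with derivative in $L^r_n$.

Fix exponents $\rho,\sigma\in[1,\infty]$; these are $p_1$ and $q_0$ in [9, Theorem 4]. The following hypotheses of that theorem are assumed throughout. We write $z=(x,v)$ for points of $R^{2n}$, and $D(t)=\{z\mid L(t,z)<+\infty\}$.

(A) *The functions $l$ and $L(t,\cdot)$ map $R^{2n}$ to $(-\infty,+\infty]$. Each is convex, lower semicontinuous and somewhere finite.*

(B) *There are measurable functions $z_i=(x_i,v_i):[0,T]\to R^{2n}$, $i=1,2,\dots$, such that each $L(t,z_i(t))$ is measurable in $t$ and, for each $t$, the points $z_i(t)$ that lie in $D(t)$ are dense in $D(t)$.*

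(C) *There are $\bar p\in L^\infty_n$, $\bar s\in L^\sigma_n$ and a summable $\alpha$ such that $L(t,x,v)\ge x\cdot\bar s(t)+v\cdot\bar p(t)-\alpha(t)$.*

(D) *There are $\bar x\in L^\infty_n$, $\bar v\in L^\rho_n$ and a summable $\beta$ such that $L(t,\bar x(t),\bar v(t))\le\beta(t)$.*

Condition (B) is the definition of normality in [8, 9]. None of its equivalent forms will be needed.

We minimize $\Phi$ over $A^\rho$ and $\Psi$ over $A^\sigma$. An arc is *feasible* if it gives a value less than $+\infty$, and *optimal* if it is feasible and attains the infimum.

The perturbations $u=(a,y)$ range over $B=R^n\times L^\infty_n$. The perturbed infima are

$$\varphi(u)=\inf_{x\in A^\rho}\Big\{l(x(0)+a,x(T))+\int_0^T L(t,x+y,\dot x)\,dt\Big\}, \tag{2.1}$$

$$\psi(u)=\inf_{p\in A^\sigma}\Big\{m(p(0)+a,p(T))+\int_0^T M(t,p+y,\dot p)\,dt\Big\}. \tag{2.2}$$

Section 3 shows that these integrals make sense. Note that $\varphi(0)=\inf\Phi$ and $\psi(0)=\inf\Psi$.

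Perturbations are paired with arcs by

$$\langle u,p\rangle=a\cdot p(0)+\int_0^T y\cdot\dot p\,dt. \tag{2.3}$$

Let $\tau_1$ be the weak topology induced on $B$ by $A^1$, that is, the weak\* topology. For $r>1$, let $\tau_r$ be the topology of the norm $|a|+\|y\|_{r'}$, where $1/r+1/r'=1$. In either case, *the $\tau_r$-continuous linear functionals on $B$ are exactly the $\langle\cdot,p\rangle$ with $p\in A^r$.* For $r=1$ this is the basic property of a weak topology. For $r>1$ it holds because $L^\infty_n$ is dense in $L^{r'}_n$, whose dual is $L^r_n$.

By $\liminf_{e\to u}f(e)$ we mean $\sup_U\inf_U f$, where $U$ ranges over the neighborhoods of $u$. As in [9], this is the lower limit over all nets converging to $u$, or over all sequences when the topology comes from a norm.

## 3. Measurability

The values at the points $z_i(t)$ determine both Lagrangians.

LEMMA 1. *For every $t$, with the convention $\inf\emptyset=+\infty$,*

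$$L(t,z)=\sup_{k\ge1}\ \inf\{L(t,z_i(t))\mid i\ge 1,\ |z_i(t)-z|<1/k\}, \tag{3.1}$$

$$M(t,p,s)=\sup_{i\ge1}\{x_i(t)\cdot s+v_i(t)\cdot p-L(t,z_i(t))\}. \tag{3.2}$$

*Proof.* Fix $t$ and a simplex $P\subset D(t)$ with the same affine hull as $D(t)$. Let $K$ be the largest value of $L(t,\cdot)$ at a vertex of $P$. For $z\in D(t)$ and $0<\varepsilon<1$, the simplex $(1-\varepsilon)z+\varepsilon P$ lies in $D(t)$ and has interior points relative to that affine hull. By (B) it contains one of the points $z_i(t)$, say $\zeta_\varepsilon$. Then $\zeta_\varepsilon\to z$ as $\varepsilon\to0$, and convexity gives

$$L(t,\zeta_\varepsilon)\le(1-\varepsilon)L(t,z)+\varepsilon K .$$

This proves "$\ge$" in (3.1), which is trivial for $z\notin D(t)$, and "$\le$" in (3.2). The opposite inequalities follow from lower semicontinuity and from (1.4), respectively. ∎

Only countable operations occur in (3.1) and (3.2). Hence $L(t,x(t),v(t))$ and $M(t,p(t),s(t))$ are measurable whenever $x,v,p,s$ are.

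We now let the endpoints, the state and the velocity vary independently. Put

$$Z^r=R^n\times R^n\times L^\infty_n\times L^r_n .$$

For $\xi=(c_0,c_T,x,v)\in Z^\rho$ and $\eta=(d_0,d_T,p,s)\in Z^\sigma$, define

$$F(\xi)=l(c_0,c_T)+\int_0^T L(t,x,v)\,dt,\qquad G(\eta)=m(d_0,d_T)+\int_0^T M(t,p,s)\,dt,$$

$$[\xi,\eta]=c_0\cdot d_0-c_T\cdot d_T+\int_0^T(x\cdot s+v\cdot p)\,dt .$$

The integrand in $F$ has a summable minorant by (C). The integrand in $G$ has the summable minorant $\bar x\cdot s+\bar v\cdot p-\beta$ by (D). Also $m>-\infty$ by (A). Thus $F$ and $G$ are well-defined convex functions with values in $(-\infty,+\infty]$, and so are the expressions minimized in (2.1) and (2.2). By (1.3) and (1.4),

$$F(\xi)+G(\eta)\ge[\xi,\eta]. \tag{3.3}$$

## 4. Conjugate Functionals

We show that (3.3) is sharp in each variable.

PROPOSITION 1. *For every $\eta\in Z^\sigma$,*

$$G(\eta)=\sup_{\xi\in Z^\rho}\{[\xi,\eta]-F(\xi)\}. \tag{4.1}$$

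*Proof.* Adjoin $z_0=(x_0,v_0)=(\bar x,\bar v)$ to the functions in (B), and set

$$g_i(t)=x_i(t)\cdot s(t)+v_i(t)\cdot p(t)-L(t,z_i(t)),\qquad i\ge0 .$$

These functions are measurable, and $g_0$ is summable by (C) and (D).

Given $k\ge1$ and $t$, consider the indices $i\le k$ with $|z_i(t)-z_0(t)|\le k$. The index $0$ is always among them. Let $i(k,t)$ be the first of them at which $g_i(t)$ is largest, and put $z^k(t)=z_{i(k,t)}(t)$. The function $z^k$ is measurable, being defined by finitely many comparisons of measurable functions. Since $|z^k-z_0|\le k$, it belongs to $L^\infty_n\times L^\rho_n$.

Take $\xi=(c_0,c_T,z^k)$ with $l(c_0,c_T)$ finite. The supremum in (4.1) is then at least

$$c_0\cdot d_0-c_T\cdot d_T-l(c_0,c_T)+\int_0^T g_{i(k,t)}(t)\,dt .$$

The integrand is at least $g_0(t)$, and by (3.2) it increases to $M(t,p(t),s(t))$ as $k\to\infty$. Applying the monotone convergence theorem and then taking the supremum over $(c_0,c_T)$, we obtain "$\le$" in (4.1). The opposite inequality is (3.3). ∎

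The reverse formula will be deduced from this one by separation. An extended-real-valued function $f$ is called convex if its epigraph is convex. Its conjugate is defined on continuous linear functionals by $f^*(\lambda)=\sup_e\{\lambda(e)-f(e)\}$.

LEMMA 2 (Fenchel–Moreau). *Let $f:E\to[-\infty,+\infty]$ be convex on a real locally convex space, and let $u\in E$. Suppose that $f$ has a continuous affine minorant, or that every neighborhood of $u$ contains a point where $f<+\infty$. Then*

$$\liminf_{e\to u}f(e)=\sup_\lambda\{\lambda(u)-f^*(\lambda)\}. \tag{4.2}$$

*Proof.* We may assume $f\not\equiv+\infty$. The right side is the supremum of the values at $u$ of the continuous affine minorants of $f$, so it does not exceed the left side.

Let $\gamma$ be a real number less than the left side, and choose an open convex neighborhood $U$ of $u$ on which $f\ge\gamma$. The open convex set $U\times(-\infty,\gamma)$ misses the epigraph of $f$. By the Hahn–Banach theorem, there are a continuous affine function $h$ and a number $\kappa$ such that

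$$\kappa\mu<h(e)\quad\text{if } e\in U,\ \mu<\gamma;\qquad\quad \kappa\mu\ge h(e)\quad\text{if } f(e)\le\mu<+\infty .$$

Letting $\mu\to-\infty$ in the first inequality shows that $\kappa\ge0$. If $\kappa>0$, then $h/\kappa$ is a minorant of $f$ with value at least $\gamma$ at $u$.

If $\kappa=0$, then $h>0$ on $U$, while $h\le0$ wherever $f<+\infty$. Thus $f\equiv+\infty$ on $U$, and by hypothesis $f$ has a continuous affine minorant $h_0$. For large $k$, the minorant $h_0+kh$ has value at least $\gamma$ at $u$. ∎

Applied at a point where $l$ is finite, the lemma shows that $l$ has an affine minorant. It therefore applies at every point and gives $l^{**}=l$. The same holds for $L(t,\cdot)$.

PROPOSITION 2. *For every $\xi\in Z^\rho$,*

$$F(\xi)=\sup_{\eta\in Z^\sigma}\{[\xi,\eta]-G(\eta)\}. \tag{4.3}$$

*Proof.* Since $l$ has an affine minorant, $m$ is finite at some $(\bar d_0,\bar d_T)$. Put $\bar\eta=(\bar d_0,\bar d_T,\bar p,\bar s)\in Z^\sigma$ and $f=F-[\cdot,\bar\eta]$, so that

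$$f(\xi)=\{l(c_0,c_T)-c_0\cdot\bar d_0+c_T\cdot\bar d_T\}+\int_0^T\{L(t,x,v)-x\cdot\bar s-v\cdot\bar p\}\,dt .$$

The first term is at least $-m(\bar d_0,\bar d_T)$, and the integrand is at least $-\alpha(t)$. Hence $f$ is bounded below.

Give $Z^\rho$ the norm $|c_0|+|c_T|+\|x\|_1+\|v\|_1$. Then $f$ is lower semicontinuous. Indeed, if $\xi_j\to\xi$ and $f(\xi_j)\le\gamma$, pass to a subsequence whose function components converge almost everywhere. Then (A) and Fatou's lemma give $f(\xi)\le\gamma$.

The continuous linear functionals for this norm are the $[\cdot,\eta]$ with $\eta\in Z^\infty\subset Z^\sigma$. By Proposition 1, the value of $f^*$ at such a functional is $G(\bar\eta+\eta)$. Lemma 2 now gives

$$F(\xi)=\sup_{\eta\in Z^\infty}\{[\xi,\bar\eta+\eta]-G(\bar\eta+\eta)\}.$$

Together with (3.3), this proves (4.3). ∎

*Remark.* Both the norm and the subtraction matter. With the supremum norm on $x$, as in [9, Proposition 1], a separating functional need not be represented by a function. With the $L^1$ norm, $F$ itself need not be lower semicontinuous: take $n=1$, $\sigma=1$, $l=0$ and $L(t,x,v)=t^{-1/2}x$ for $t>0$.

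## 5. Duality of the Optimal Values

It remains to return to arcs. For $x\in A^r$ and $u=(a,y)\in B$, set

$$J(x,u)=(x(0)+a,\ x(T),\ x+y,\ \dot x).$$

This is a linear bijection of $A^r\times B$ onto $Z^r$: the second and fourth components determine $x$, and the other two then determine $a$ and $y$. We have

$$\varphi(u)=\inf_{x\in A^\rho}F(J(x,u)),\qquad \psi(u)=\inf_{p\in A^\sigma}G(J(p,u)), \tag{5.1}$$

and integration by parts gives

$$[J(x,u),J(p,0)]=\langle u,p\rangle,\qquad [J(x,0),J(p,u)]=\langle u,x\rangle. \tag{5.2}$$

From now on, neighborhoods, limits and conjugates refer to $\tau_\sigma$ in the case of $\varphi$, and to $\tau_\rho$ in the case of $\psi$. The first result contains Theorems 3 and 3′ of [9].

THEOREM 1. *Under* (A)–(D), *the functions $\varphi$ and $\psi$ are convex, $\varphi^*=\Psi$ on $A^\sigma$, and $\psi^*=\Phi$ on $A^\rho$. Moreover,*

$$\liminf_{e\to u}\varphi(e)=\sup_{p\in A^\sigma}\{\langle u,p\rangle-\Psi(p)\}, \tag{5.3}$$

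*unless $\Psi$ has no feasible arc and $\varphi\equiv+\infty$ near $u$. Likewise,*

$$\liminf_{e\to u}\psi(e)=\sup_{x\in A^\rho}\{\langle u,x\rangle-\Phi(x)\}, \tag{5.4}$$

*unless $\Phi$ has no feasible arc and $\psi\equiv+\infty$ near $u$.*

*Proof.* By (5.1), $\varphi$ and $\psi$ are partial infima of jointly convex functions, so they are convex. By (5.2) and Proposition 1,

$$\varphi^*(p)=\sup_{x,u}\{\langle u,p\rangle-F(J(x,u))\}=\sup_{\xi\in Z^\rho}\{[\xi,J(p,0)]-F(\xi)\}=G(J(p,0))=\Psi(p).$$

By (5.2) and Proposition 2,

$$\psi^*(x)=\sup_{p,u}\{\langle u,x\rangle-G(J(p,u))\}=\sup_{\eta\in Z^\sigma}\{[J(x,0),\eta]-G(\eta)\}=F(J(x,0))=\Phi(x).$$

In particular, a feasible $p$ gives the continuous affine minorant $\langle\cdot,p\rangle-\Psi(p)$ of $\varphi$, and a feasible $x$ gives one for $\psi$. Lemma 2 yields (5.3) and (5.4). ∎

The main theorem, Theorem 4 of [9], is the case $u=0$.

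THEOREM 2. *Let $1\le\rho,\sigma\le\infty$, and assume* (A)–(D). *If $\Phi$ has a feasible arc in $A^\rho$ or $\Psi$ has one in $A^\sigma$, then*

$$\inf_{x\in A^\rho}\Phi(x)=-\liminf_{u\to0}\psi(u),\qquad \inf_{p\in A^\sigma}\Psi(p)=-\liminf_{u\to0}\varphi(u), \tag{5.5}$$

*where the first limit is taken in $\tau_\rho$ and the second in $\tau_\sigma$. Infinite values are allowed.*

*Proof.* A feasible arc for $\Phi$ excludes the exception to (5.4). It also gives $\varphi(0)<+\infty$, which excludes the exception to (5.3) at $u=0$. A feasible arc for $\Psi$ excludes both exceptions in the same way. Now set $u=0$ in (5.3) and (5.4). ∎

COROLLARY. *Under the hypotheses of Theorem 2, the following are equivalent:*

(a) $\inf\Phi=-\inf\Psi$;

(b) *$\varphi$ is lower semicontinuous at $0$;*

(c) *$\psi$ is lower semicontinuous at $0$.*

*Proof.* By (5.5), each statement says that $\varphi(0)=-\psi(0)$. ∎

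EXAMPLE. Let $l=0$ and $L(t,x,v)=g(t,v)$ satisfy (A)–(D). Then $\varphi$ is constant, and $\varphi(0)<+\infty$ by (D). The function $m$ is finite only at the origin, and $M(t,p,s)=+\infty$ for $s\ne0$, so only $p=0$ can be feasible for $\Psi$. The second formula in (5.5) becomes

$$\inf_{v\in L^\rho_n}\int_0^T g(t,v(t))\,dt=\int_0^T\inf_{v\in R^n}g(t,v)\,dt .$$

Thus Theorem 2 contains the interchange rule for these integrands. This is why Proposition 1 was proved directly instead of being derived from that rule.

## 6. Extremal Arcs

Finally we record the optimality conditions. For $\rho=\sigma=1$ they form Theorem 5 of [9]. The symbol $\partial$ denotes the subdifferential in the variables other than $t$. Recall that $w\in\partial f(z)$ is equivalent to $f(z)+f^*(w)=z\cdot w$.

THEOREM 3. *Under* (A)–(D), *the following are equivalent for $x\in A^\rho$ and $p\in A^\sigma$:*

(a) *$(\dot p,p)\in\partial L(t,x,\dot x)$ almost everywhere, and $(p(0),-p(T))\in\partial l(x(0),x(T))$;*

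(b) *$(\dot x,x)\in\partial M(t,p,\dot p)$ almost everywhere, and $(x(0),-x(T))\in\partial m(p(0),p(T))$;*

(c) *$x$ and $p$ are optimal, and $\varphi$ and $\psi$ are lower semicontinuous at $0$;*

(d) $\Phi(x)=-\Psi(p)$.

*Proof.* Integration by parts expresses $\Phi(x)+\Psi(p)$ as the sum of

$$l(x(0),x(T))+m(p(0),p(T))-x(0)\cdot p(0)+x(T)\cdot p(T)$$

and the integral of

$$L(t,x,\dot x)+M(t,p,\dot p)-x\cdot\dot p-\dot x\cdot p .$$

Both expressions are nonnegative by (1.3) and (1.4). Hence (d) holds exactly when the first is zero and the second is zero almost everywhere. This is (a). Since $l$ and $L(t,\cdot)$ equal their biconjugates, it is also (b).

The same identity gives $\Phi+\Psi\ge0$ for every pair of arcs, and neither functional takes the value $-\infty$. So (d) holds exactly when $x$ and $p$ are optimal and $\inf\Phi=-\inf\Psi$. By the Corollary, this is (c). ∎
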